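# One Round Trip Is Necessary and Sufficient for a Quantum Advantage in Distributed Large-Margin Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In communication-constrained distributed learning, each of $n$ users holds one labeled example and has a short conversation with a server. Dagan and Feldman (STOC 2020) proved that a non-interactive protocol for learning linear separators with margin $\gamma$ needs either exponentially many users or roughly $\gamma^{-2/5}$ bits per user. We determine how far this bound can be raised, and for which protocols, when both directions are counted and messages may be quantum.

Our main result is a protocol with polynomially many users, each of whom receives one message and sends one reply, using $O(1/\gamma)$ qubits in total. This is optimal up to a logarithmic factor, even with unlimited rounds and prior entanglement. If the protocol must be non-interactive, classical, or locally private, then the optimal cost is $\Theta(1/(\gamma^2\log^3 n))$. Hence, at cost $O(1/\gamma)$, any one of these restrictions raises the number of users to $\exp(\Omega(\gamma^{-1/3}))$. The protocol rests on a way to estimate inner products at the precision of amplitude estimation with only two messages. It also solves the $d$-bit Gap-Hamming problem with two messages and $O(\sqrt d\log d)$ qubits.

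## 1 Introduction

We study distributed learning with limited communication. Each of $n$ users holds one labeled example, drawn independently from an unknown distribution, and a server has to produce a classifier. The *cost* of a protocol is the largest number of bits or qubits that pass between the server and a single user. Shared randomness is free. A protocol is *non-interactive* if the server sends nothing.

The task is to learn a large-margin linear separator. A distribution $\mathcal D$ over $(\mathbb R^d\setminus\{0\})\times\{-1,1\}$ has *margin* $\gamma$ if some unit vector $w^*$ satisfies $y\langle w^*,x\rangle\ge\gamma\|x\|$ almost surely. A protocol *learns margin $\gamma$ with error $\alpha$* if, for every such $\mathcal D$, its output $\hat f$ satisfies
$$\mathbb E[\mathrm{err}_{\mathcal D}(\hat f)]\le\alpha,\qquad\text{where }\ \mathrm{err}_{\mathcal D}(\hat f)=\Pr_{(x,y)\sim\mathcal D}[\hat f(x)\ne y].$$
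The hypothesis need not be linear. Cost $\tilde O(\gamma^{-2})$ is easy to achieve: after a random projection, the users can send their examples to the server.

Daniely and Feldman [DF19] showed that a large margin is necessary for efficient non-interactive learning of classes closed under negation. Dagan and Feldman [DF20] showed that it is not sufficient. For every fixed $r<1$, a classical non-interactive protocol of cost $\ell$ must have $\ell=\Omega(\gamma^{-2r/5})$ or $n=\exp(\Omega(\gamma^{-2r/5}))$. They proved a similar bound under local differential privacy (LDP). Their argument simulates the protocol by statistical queries of tolerance about $2^{-\ell}/n$, so it cannot give a better bound on $\ell$ than on $\log n$.

This leaves two questions. Can the lower bound be raised to $\gamma^{-2}$? If so, does any resource bring the cost back down?

### 1.1 Our Results

Both answers are positive, and the resource is interaction combined with quantum messages. In a *round-trip* protocol the server visits the users one after another, sends each one message, and receives one reply. Throughout, $C,c>0$ are universal constants, $\gamma\in(0,1/4]$, and $\log$ is to base 2.

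**Theorem 1.** *Let $\gamma^{-C}\le n\le 2^{1/\sqrt\gamma}$. In every dimension, margin $\gamma$ can be learned with error $1/10$ from $n$ users by*

1. *a quantum round-trip protocol, without prior entanglement, of cost $O\big(\frac{\log(1/\gamma)}{\gamma\log n}\big)$;*
2. *a classical non-interactive protocol, and also a classical $1$-LDP protocol, of cost $O\big(\frac1{\gamma^2\log^3n}\big)$.*

**Theorem 2.** *Let $2\le n\le2^{c/\sqrt\gamma}$ and $d\ge C\gamma^{-2}\log n$. Consider a protocol with $n$ users that learns margin $\gamma$ over $\{-1,1\}^{2d}$ with error $1/10$.*

1. *Its cost is $\Omega\big(\frac1{\gamma\log n}\big)$, even if it uses quantum messages, prior entanglement and any number of rounds.*
2. *Its cost is $\Omega\big(\frac1{\gamma^2\log^3n}\big)$ if it has at least one of the following properties: it is non-interactive, it is classical, or it is $\epsilon$-LDP with $\epsilon\le\log n$.*

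Thus the optimal cost is determined up to a constant factor for non-interactive, classical and $1$-LDP protocols. For general protocols it is determined up to a factor $O(\log(1/\gamma))$. With polynomially many users, the exponent $2/5$ of [DF20] becomes $2$. Quantum messages alone do not lower this exponent, and neither does interaction alone. Together they lower it to $1$, unless privacy is required.

**Proof technique:** The protocol is a Perceptron in which the server, holding a unit vector $w$, must sense the sign of $t=\langle w,z\rangle$ for a user's unit vector $z$. The server sends about $M$ copies of the quantum state $w$. The user projects them orthogonally to $z$, interleaves them with about $M$ copies of $z$ in a superposition of all arrangements, and returns the result. The server counts the registers that are in state $w$. The arrangements interfere, and the count responds to $t$ at scale $1/M$, whereas independent copies respond at scale $1/\sqrt M$.

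The lower bound keeps the two-block, moment-matching distributions of [DF20] and replaces statistical queries by two-party communication. On $\rho$-correlated inputs, the acceptance probability of a two-party protocol is a polynomial in $\rho$. Moment matching cancels its low-order coefficients. We show that the coefficient of $\rho^j$ is at most $O(\lceil\ell/j\rceil)^j$ in general, and roughly the square root of this under each of the three restrictions.

**Gap-Hamming and convex optimization:** Section 5 derives the two-message protocol for Gap-Hamming and extends Theorem 2 to convex linear models.

**Future work:** We do not know whether the factor $\log(1/\gamma)$ in Theorem 1 is needed. Also, although each user in our protocol takes part in one round trip, the users are visited sequentially. We have not tried to minimize the number of sequential stages.

### 1.2 Related Work

The two-party problem behind our results is Gap-Hamming. Its classical complexity is linear [CR12]; see [HLPS19, RY22] for other proofs and extensions. Amplitude estimation [BHMT02], distributed as in [BCW98], solves it with $O(\sqrt d\log d)$ qubits in $\Theta(\sqrt d)$ rounds. The closest algorithmic work that we know is by Oshio, Wada and Yamamoto [OWY25], who parallelize amplitude estimation to logarithmic depth using GHZ states and quantum signal processing. The states in our protocol come from interferometry, where their sensitivity is well known [YMK86, HB93]. What we add is that two parties, each knowing only its own vector, can prepare and read out such a state in two messages.

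Gilboa et al. [GMSM24] and Gragera Garcés and Pira [GP26] study quantum communication in distributed inference and training. The former use Gap-Hamming to rule out exponential savings for evaluating a linear classifier. A bound for one evaluation does not give a bound for learning, since the server can aggregate tiny biases over many users.

For classical protocols, the coefficients that we bound are signed versions of the Fourier growth of XOR-fibers. Girish, Raz and Tal [GRT21] bound that growth by $O(\ell)^j$ at level $j$. Girish, Sinha, Tal and Wu [GSTW23] improve the first two levels and conjecture roughly $\ell^{j/2}$. We need only the signed sums. For these we combine imaginary noise with Hölder's inequality, a combination also used by Chang et al. [CLWW26] to prove level inequalities. Our matrix inequality, Lemma 6, is of noncommutative Khintchine type [HP93]. A different matrix hypercontractive inequality was applied to one-way communication in [BRW08].

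## 2 Preliminaries

### 2.1 Models of Computation

**Protocols:** The parties share public coins and an arbitrary entangled state, both independent of the data. All registers are finite-dimensional. For each user, the directions and lengths of the messages exchanged with the server are fixed in advance. The server may interleave the conversations arbitrarily. Between messages a party applies any quantum operation to its registers, and a user's operations may depend on the user's example. At the end the server outputs a classical hypothesis. In a *classical* protocol the messages are bits and there is no entanglement.

**Local privacy:** Consider an adversary who holds a purification of a user's share of the initial state and plays the server's side of the conversation arbitrarily. Let $\sigma_z$ be the adversary's final state when the user's example is $z$. The protocol is *$\epsilon$-LDP* if $\sigma_z\preceq e^\epsilon\sigma_{z'}$ for every user, adversary, value of the public coins, and pair $z,z'$.

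We use one fact about quantum states. If the register $\mathsf C$ has at most $\ell$ qubits, then every state on $\mathsf{CE}$ satisfies
$$\sigma_{\mathsf{CE}}\preceq4^\ell\,\frac{I_{\mathsf C}}{\dim\mathsf C}\otimes\sigma_{\mathsf E}.\tag{1}$$
Indeed, the product state on the right is the average of the conjugates of $\sigma_{\mathsf{CE}}$ by the Pauli operators on $\mathsf C$. There are at most $4^\ell$ of these, and one is the identity.

### 2.2 Boolean Fourier Analysis

A scalar, vector or matrix valued function on $\{-1,1\}^d$ has an expansion $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(v)=\prod_{i\in S}v_i$. Write
$$f^{=j}=\sum_{|S|=j}\hat f(S)\chi_S,\qquad N_\zeta f=\sum_j\zeta^jf^{=j}\quad(\zeta\in\mathbb C).$$
Norms and inner products of functions refer to the uniform measure. Inner products are conjugate-linear in the first argument. A string $u$ is *$\rho$-correlated* with $a$ if, given $a$, the products $a_iu_i$ are independent with mean $\rho$.

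We use Beckner's complex hypercontractive inequality [Bec75]. For real $\tau$ with $|\tau|\le1$, $p=1+\tau^2$ and $1/p+1/p'=1$, every $f:\{-1,1\}^d\to\mathbb C$ satisfies
$$\|N_{i\tau}f\|_{p'}\le\|f\|_p.\tag{2}$$

### 2.3 Chebyshev Polynomials

The Chebyshev polynomials are defined by $T_0=1$, $T_1(s)=s$ and $T_{k+1}=2sT_k-T_{k-1}$. On $[-1,1]$ we have $|T_k|\le1$, and $T_k$ alternates between $\pm1$ at $k+1$ points that include both endpoints. The identity $T_k(\cosh v)=\cosh(kv)$ gives
$$1+k^2u\le T_k(1+u)\le e^{k^2u}\qquad(u\ge0).\tag{3}$$

## 3 Proof of Theorem 1

Theorem 1 follows from the next statement with $\alpha=1/10$, $\epsilon=1$ and $k=\lfloor c\log n\rfloor$.

**Theorem 3.** *Let $\alpha\in(0,1/2)$, and let $k$ be an integer with $\log\frac1{\alpha\gamma}\le k\le\gamma^{-1/2}$. Margin $\gamma$ can be learned with error $\alpha$ from $2^{O(k)}$ users by a quantum round-trip protocol of cost $O\big(\frac{\log(1/\gamma)}{\alpha\gamma k}\big)$ without prior entanglement, and by a classical non-interactive protocol of cost $O\big(\frac1{\alpha^2\gamma^2k^3}\big)$. For $\epsilon\le1$, a classical $\epsilon$-LDP protocol achieves the latter cost with $2^{O(k)}/\epsilon^2$ users.*

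### 3.1 Outline

The basic operation is a *vote*: a noisy opinion on the sign of $t=\langle w,z\rangle$ whose bias grows like $Mt$. It costs $O(M^2)$ bits or $\tilde O(M)$ qubits. From $O(k)$ independent votes we can estimate, without bias, any polynomial of degree $O(k)$ in the mean of a vote. We choose a polynomial that is large on misclassified examples and small on well-classified ones, and use it as the weight in a Perceptron update. This works once $k^2M$ exceeds about $1/(\alpha\gamma)$. The estimates have magnitude $2^{O(k)}$, which determines the number of users.

### 3.2 Proof of Theorem 3

Let $\kappa\in(0,1)$ be a universal constant small enough for Lemmas 1 and 2.

**Definition 1.** Suppose that the server holds a unit vector $w\in\mathbb R^D$ and a user holds a unit vector $z\in\mathbb R^D$. A *vote of sensitivity $M$* is a procedure that outputs $V\in[-1,1]$ with $\mathbb EV=\psi(\langle w,z\rangle)$, where $\psi$ is odd and $\psi(t)\ge\kappa\min(1,Mt)$ for $t\in[0,1]$.

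**Lemma 1.** *For odd $m$, a vote of sensitivity $\sqrt m$ can be computed from one classical message of $m$ bits, sent in either direction.*

**Lemma 2.** *For every integer $M\ge1$ and $D\ge2$, the server can obtain a vote of sensitivity $M$ from one round trip of $O(M\log D)$ qubits, without prior entanglement.*

These are proved in Sections 3.3 and 3.4. The next lemma supplies the weights.

**Lemma 3.** *Let $\psi$ be the mean of a vote of sensitivity $M\ge1$. There is a polynomial $q$ of degree $K=O(k+\log M)$, whose coefficients have absolute sum $B=2^{O(k+\log M)}$, such that for all $t\in[-1,1]$,*
$$q(\psi(t))\ge\mathbf 1_{t\le0}\qquad\text{and}\qquad t\,q(\psi(t))\le\frac2{\kappa k^2M}.$$

*Proof.* Let $k'=\lceil\kappa^{-1}\ln M\rceil$ and
$$q(s)=(1-s)^{k'}\,\frac{1-T_k(1-s)}{k^2s}.$$
This is a polynomial because $T_k(1)=1$. By the recurrence, the coefficients of $T_k(1-s)$ have absolute sum at most $5^k$, which bounds $B$.

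For $s\le0$, (3) gives $q(s)\ge1$. For $0<s\le1$ we have $0\le q(s)\le2(1-s)^{k'}/(k^2s)$. Since $\psi(t)\le0$ for $t\le0$, the first inequality follows, and so does the second for $t\le0$. For $0<t\le1/M$, use $\psi(t)\ge\kappa Mt$. For $t>1/M$, use $\psi(t)\ge\kappa$ and $(1-\kappa)^{k'}\le1/M$. ∎

*Proof of Theorem 3.* Take $M=\lceil12/(\kappa\alpha\gamma k^2)\rceil$ and let $q(s)=\sum_jq_js^j$ be given by Lemma 3. The assumptions on $k$ give $M=O(1/(\alpha\gamma k^2))$, $K=O(k)$ and $1\le B\le2^{O(k)}$.

We first reduce the dimension. Using public standard Gaussian vectors $\xi_1,\dots,\xi_D$, let
$$\Phi(x)=D^{-1/2}(\mathrm{sign}\langle\xi_j,x\rangle)_{j\le D}.$$
User $i$ sets $z_i=y_i\Phi(x_i)$. Let $v=\Phi(w^*)$. Then $\langle v,z_i\rangle$ is, given the example, an average of $D$ independent signs of mean at least $\frac2\pi\arcsin\gamma\ge\frac2\pi\gamma$. By Hoeffding's inequality,
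$$\Pr[\langle v,z_i\rangle<\gamma/2]\le\delta:=e^{-D\gamma^2/110}.$$
Choose $D=O(k/\gamma^2)$ so that $2B\delta\le\alpha\gamma/6$.

The server runs projected stochastic gradient ascent in the unit ball, starting from $W_1=0$. At step $i$, let $w_i=W_i/\|W_i\|$, or any unit vector if $W_i=0$, and let $t_i=\langle w_i,z_i\rangle$. The server and user $i$ run $K$ independent votes $V_1,\dots,V_K$ of sensitivity $M$ in parallel. The user also reports $b=\mathrm{sign}\langle\xi,z_i\rangle$ for a fresh public Gaussian $\xi\in\mathbb R^D$. The server forms
$$h=\sum_{j=0}^Kq_jV_1\cdots V_j,\qquad g_i=\sqrt{\pi/2}\;h\,b\,\xi .$$
Then $|h|\le B$ and $\mathbb E\|g_i\|^2\le G^2:=2B^2D$. Conditioned on $\Phi$, the past and $z_i$, the mean of $g_i$ is $q(\psi(t_i))z_i$.

The next iterate $W_{i+1}$ is the projection of $W_i+\lambda g_i$ onto the ball, where $\lambda=1/(G\sqrt n)$. The output is $x\mapsto\mathrm{sign}\langle w_i,\Phi(x)\rangle$ for a uniformly random $i\in[n]$.

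Summing the inequalities
$$\|W_{i+1}-v\|^2\le\|W_i-v\|^2-2\lambda\langle v-W_i,g_i\rangle+\lambda^2\|g_i\|^2$$
gives $\frac1n\sum_i\mathbb E\langle v-W_i,g_i\rangle\le G/\sqrt n$. By Lemma 3,
$$\mathbb E\langle v,g_i\rangle\ge\frac\gamma2\Pr[t_i\le0]-2B\delta,\qquad \mathbb E\langle W_i,g_i\rangle=\mathbb E\big[\|W_i\|\,t_i\,q(\psi(t_i))\big]\le\frac{\alpha\gamma}6.$$
Example $i$ is independent of $(\Phi,w_i)$, so the expected error is at most
$$\frac1n\sum_i\Pr[t_i\le0]\le\frac2\gamma\Big(\frac{\alpha\gamma}3+\frac G{\sqrt n}\Big).$$
This is at most $\alpha$ for $n=\lceil(6G/(\alpha\gamma))^2\rceil=2^{O(k)}$.

With Lemma 2 the cost is $O(KM\log D)$. With Lemma 1, taking $m=2M^2+1$ and sending from user to server, the cost is $O(KM^2)$ and the server sends nothing. These are the claimed bounds.

For the private protocol, use Lemma 1 in the other direction, so that the user computes $hb\in[-B,B]$. The user replies with a single random sign of mean $\tanh(\epsilon/2)\,hb/B$, which is $\epsilon$-LDP. The server rescales it to an unbiased estimate of $hb$. This multiplies $G$ by $\coth(\epsilon/2)=O(1/\epsilon)$. ∎

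### 3.3 Proof of Lemma 1

We use random-hyperplane hashing [Cha02]. The sender transmits the signs of the inner products of its vector with $m=2r+1$ fresh public Gaussians. The receiver multiplies them by its own signs and outputs the majority.

The products are independent with mean $\beta=\frac2\pi\arcsin t$. The mean of their majority is an odd function of $\beta$ with derivative
$$m\binom{2r}r4^{-r}(1-\beta^2)^r.$$
This is nonnegative, and at least $\sqrt m/4$ when $|\beta|\le1/\sqrt m$. For $t\ge0$ we have $\beta\ge t/2$, so $\psi(t)\ge\frac18\min(1,\sqrt m\,t)$. ∎

### 3.4 Proof of Lemma 2

Replacing $w$ by $(w,1,0)/\sqrt2$ and $z$ by $(z,0,1)/\sqrt2$ halves their inner product. At the price of a factor 2 in $\kappa$, we may therefore assume that $t=\langle w,z\rangle$ satisfies $|t|\le1/2$. Write
$$w=\beta e+tz,\qquad\beta=\sqrt{1-t^2},$$
where $e$ is a real unit vector orthogonal to $z$. Let $L=2M-1$, and let $z^\perp$ be the orthogonal complement of $z$ in $\mathbb C^D$.

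#### Step 1: A two-message probe

For $r\le L$, define $J_r:(z^\perp)^{\otimes r}\to(\mathbb C^D)^{\otimes L}$ by
$$J_r\varphi=\binom Lr^{-1/2}\sum_{S\subseteq[L],\,|S|=r}\varphi_S\otimes z^{\otimes([L]\setminus S)}.$$
Here $\varphi_S$ places the $r$ registers of $\varphi$, in order, in the positions $S$. Terms with different sets $S$ lie in orthogonal subspaces, since in some position one has $z$ and the other lies in $z^\perp$. Thus the maps $J_r$ are isometries with mutually orthogonal ranges. They depend only on $z$.

The probe is as follows.

1. The server draws a uniform sign $s$ and sends the state
$$\tfrac1{\sqrt2}\big(w^{\otimes M}\oplus s\,w^{\otimes(M-1)}\big)\in(\mathbb C^D)^{\otimes M}\oplus(\mathbb C^D)^{\otimes(M-1)}.$$
2. The user performs the two-outcome measurement that tests membership in $(z^\perp)^{\otimes M}\oplus(z^\perp)^{\otimes(M-1)}$ and reports the outcome. On success, the user applies the isometry $\varphi\oplus\varphi'\mapsto J_M\varphi+J_{M-1}\varphi'$ and returns the $L$ registers.
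3. On success, the server measures the $\pm1$-valued observable $2ww^\top-I$ on each register. It lets $X$ be $s$ times the sum of the outcomes.

Both messages have $O(M\log D)$ qubits. Since $L$ is odd, $|X|\ge1$.

#### Step 2: The first two moments

Let $\phi_r=J_re^{\otimes r}$. These vectors are orthonormal. The user's projection replaces each factor $w$ by $\beta e$. So the probe succeeds with probability
$$\beta^{2M-2}(1+\beta^2)/2\ge(1-t^2)^M\ge1-Mt^2,\tag{4}$$
regardless of $s$, and the returned state is
$$\frac{\beta\phi_M+s\phi_{M-1}}{\sqrt{1+\beta^2}}.$$
In the rest of this step we condition on success.

The plane spanned by $e$ and $z$ is invariant under $2ww^\top-I$, which acts there as
$$\begin{pmatrix}1-2t^2&2\beta t\\2\beta t&-(1-2t^2)\end{pmatrix}.$$
Let $H$ be the sum of these observables over the $L$ registers. Counting the ways to change one register gives
$$H\phi_r=(1-2t^2)(2r-L)\phi_r+2\beta t\Big(\sqrt{(r+1)(L-r)}\,\phi_{r+1}+\sqrt{r(L-r+1)}\,\phi_{r-1}\Big).$$
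Hence $\langle\phi_M,H\phi_{M-1}\rangle=2\beta tM$. For both $r=M$ and $r=M-1$,
$$\|H\phi_r\|^2=(1-2t^2)^2+4\beta^2t^2(2M^2-1)=1+8\beta^2t^2(M^2-1).$$
Averaging over $s$ keeps only the cross terms in $\mathbb EX$ and only the diagonal terms in $\mathbb EX^2$. Therefore
$$\mu:=\mathbb EX=\frac{4Mt(1-t^2)}{2-t^2},\qquad\mathbb EX^2=1+8\beta^2t^2(M^2-1).$$
For $0\le t\le1/2$ this implies
$$\mu\ge\tfrac{12}7Mt,\qquad\mathbb E[X^2-1]\le3\mu^2.\tag{5}$$

Replacing $(z,s)$ by $(-z,-s)$ changes the returned state only by a global sign. So negating $t$ negates $X$ in distribution.

#### Step 3: From the probe to a vote

Run 312 independent probes in parallel. If one fails, let $V'=0$. Otherwise let $\bar X$ be their average, let $Y$ be $\bar X$ clipped to $[-6,6]$, and let $V'=Y/6$. We claim that for $t\ge0$, conditioned on success,
$$\mathbb EY\ge\min(1,\mu)/4.$$

Suppose first that $\mu\le1$. We have $|\bar X-Y|\le(\bar X^2-1)_+/6$. The function $(u^2-1)_+$ is convex and $|X|\ge1$, so (5) gives $\mathbb E(\bar X^2-1)_+\le3\mu^2$. Thus $\mathbb EY\ge\mu-\mu^2/2\ge\mu/2$.

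If $\mu>1$, then $\mathrm{Var}\,X\le1+2\mu^2\le3\mu^2$. Chebyshev's inequality gives $\Pr[\bar X<\mu/2]\le1/26$. Thus $\mathbb EY\ge\frac12\cdot\frac{25}{26}-\frac6{26}=\frac14$, proving the claim.

In particular, $\mathbb EV'\ge0$ for $t\ge0$. If $0\le t\le1/(25\sqrt M)$, then by (4) all probes succeed with probability at least $1/2$, and $\mathbb EV'\ge\min(1,Mt)/48$.

To cover larger $t$, the user adds to the reply the message of Lemma 1 with $m=2M+1$. The resulting vote $V''$ has nonnegative mean for $t\ge0$, and mean at least $1/200$ for $t\ge1/(25\sqrt M)$. Both means are odd functions of $t$. Hence $V=(V'+V'')/2$ is a vote of sensitivity $M$. ∎

## 4 Proof of Theorem 2

We prove a statement that also covers weak learning. Theorem 2 is the case $\eta=2/5$.

**Theorem 4.** *Let $\eta\in(0,1/2)$ and $k=\lceil\log(8n/\eta)\rceil$. Assume that $k^2\le\eta/(5000\gamma)$ and $d\ge2k/\gamma^2$. If a protocol of cost $\ell$ with $n$ users learns margin $\gamma$ over $\{-1,1\}^{2d}$ with error $1/2-\eta$, then*
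$$\ell\ge\frac{c\,\eta}{\gamma k}.$$
*If the protocol is non-interactive, classical, or $\epsilon$-LDP with $\epsilon\le k$, then*
$$\ell\ge\frac{c\,\eta^2}{\gamma^2k^3}.$$
*In the private case this holds even if $\ell$ counts only the qubits sent to a user.*

### 4.1 Outline

As in [DF20], an example consists of two blocks, each correlated with a hidden key. One block determines the label, and the other usually points to the opposite label. A learner must find out which is which. The two correlations are drawn from distributions that share their first $k$ moments.

We give the keys to the server and change one block of one user at a time. The server and all other users then act as a single party, so each change is a two-party problem with communication $\ell$.

### 4.2 Proof of Theorem 4

The first lemma sharpens the moment-matching step of [DF20].

**Lemma 4.** *Let $\theta=50k^2\gamma/\eta$. There are distributions $P$ on $[3\gamma,\theta]$ and $Q$ on $[-\theta,\theta]$ with the same first $k$ moments, such that $P(\{3\gamma\})\ge1-\eta/4$ and $Q(\{-3\gamma\})\ge1-\eta/4$.*

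For the second lemma, consider a protocol of cost at most $\ell$, where $\ell\ge1$, between a server Alice and one user Bob. They hold $a,u\in\{-1,1\}^d$ respectively, and Alice accepts with probability $p(a,u)$. Define
$$F(\zeta)=\mathbb E_{a,u}\Big[p(a,u)\prod_{i=1}^d(1+\zeta a_iu_i)\Big]=\sum_jF_j\zeta^j,$$
where $a,u$ are uniform and independent. For $\rho\in[-1,1]$, $F(\rho)$ is the acceptance probability when $a$ is uniform and $u$ is $\rho$-correlated with it.

**Lemma 5.** *Let $j\ge1$ and $h=\lceil\ell/j\rceil$.*

1. *Every protocol satisfies $|F_j|\le(8h)^j$.*
2. *If the protocol is classical or non-interactive, then $|F_j|\le(8\sqrt h)^j$.*
3. *If it is $\epsilon$-LDP, then $|F_j|\le e^\epsilon(8\sqrt h)^j$, even if $\ell$ counts only Alice's messages.*

*Proof of Theorem 4.* The assumption on $k$ gives $\theta\le1/100$. We may assume $\ell\ge1$.

For keys $a=(a^0,a^1)\in\{-1,1\}^{2d}$ and $b\in\{0,1\}$, define $\mathcal D_{a,b}$ as follows. Independently draw a uniform label $y$, $\rho_b\sim P$ and $\rho_{1-b}\sim Q$. Draw $u^0$ and $u^1$ independently, $\rho_0$-correlated with $a^0$ and $\rho_1$-correlated with $a^1$ respectively. Output $x=y(u^0,u^1)$ with label $y$.

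Since $\rho_b\ge3\gamma$, Hoeffding's inequality shows that $\langle a^b,u^b\rangle\ge2\gamma d$ except with probability $e^{-d\gamma^2/2}\le e^{-k}$. Conditioned on this event the distribution has margin $\gamma$, witnessed by the vector $a^b/\sqrt d$ placed in block $b$. Hence, when run on $\mathcal D_{a,b}$, the protocol has expected error at most
$$\tfrac12-\eta+(n+1)e^{-k}\le\tfrac12-\tfrac34\eta.\tag{6}$$

With probability at least $1-\eta/2$ we have $(\rho_b,\rho_{1-b})=(3\gamma,-3\gamma)$. The two blocks of $x$ then have correlations $(3\gamma y,-3\gamma y)$ with the keys if $b=0$, and $(-3\gamma y,3\gamma y)$ if $b=1$. These two conditional distributions differ exactly by negating the label. So every hypothesis $f$ satisfies
$$\mathrm{err}_{\mathcal D_{a,0}}(f)+\mathrm{err}_{\mathcal D_{a,1}}(f)\ge1-\eta/2.\tag{7}$$

Draw the keys uniformly, run the protocol on $\mathcal D_{a,b}$, and accept with probability $\mathrm{err}_{\mathcal D_{a,0}}(\hat f)$. By (6) and (7), the acceptance probabilities for $b=0$ and $b=1$ differ by at least $\eta$.

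Pass from $b=0$ to $b=1$ in $2n$ steps, each of which switches the distribution of one correlation of one user between $P$ and $Q$. Some step changes the acceptance probability by at least $\eta/(2n)$. By averaging, we can fix the public coins, that user's label and other block, and the other key, while preserving this difference.

What remains is a two-party protocol. Bob is the user in question and holds the remaining block. Alice holds its key, generates all other examples, and simulates the server and all other users. This protocol has cost at most $\ell$. It is classical, non-interactive or private whenever the original is. By Lemma 4, its polynomial $F$ satisfies
$$\frac\eta{2n}\le\big|\mathbb E_PF(\rho)-\mathbb E_QF(\rho)\big|\le2\sum_{j>k}|F_j|\theta^j.$$

Let $h=\lceil\ell/k\rceil$. By Lemma 5, $|F_j|\le\Lambda^j$ for all $j>k$, where $\Lambda=8h$ in general and $\Lambda=8e\sqrt h$ in the three restricted cases. If $\Lambda\theta\le1/2$, the right side above is at most $2^{1-k}\le\eta/(4n)$, a contradiction.

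Therefore $h>1/(16\theta)$ in general, and $h>1/(16e\theta)^2$ in the restricted cases. In both cases $h\ge2$, so $\ell\ge kh/2$. Substituting $\theta=50k^2\gamma/\eta$ completes the proof. ∎

### 4.3 Proof of Lemma 4

We use the standard duality between moment matching and Chebyshev extrapolation. Let $\Delta=48k^2\gamma/\eta$ and
$$T(t)=T_k\big(1-2(t-3\gamma)/\Delta\big).$$
There are points $3\gamma=t_0<\dots<t_k=3\gamma+\Delta\le\theta$ with $T(t_i)=(-1)^i$. Define
$$\lambda_i=\prod_{j\ne i}\frac{t_j+3\gamma}{t_j-t_i}.$$
By Lagrange interpolation, $f(-3\gamma)=\sum_i\lambda_if(t_i)$ for every polynomial $f$ of degree at most $k$. The sign of $\lambda_i$ is $(-1)^i$, and $\lambda_0\ge1$. Thus the nonnegative measures
$$\sum_{i\text{ even}}|\lambda_i|\delta_{t_i}\qquad\text{and}\qquad\delta_{-3\gamma}+\sum_{i\text{ odd}}|\lambda_i|\delta_{t_i}$$
have the same moments of orders $0,\dots,k$. Divide them by their common mass $Z$ to obtain $P$ and $Q$. Both required atoms have mass at least $1/Z$, and by (3),
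$$Z\le\sum_i|\lambda_i|=T(-3\gamma)=T_k(1+12\gamma/\Delta)\le e^{\eta/4}.$$
Hence $1/Z\ge1-\eta/4$. ∎

### 4.4 Proof of Lemma 5

In the quantum cases we purify the protocol. The initial state $\Psi$ is pure, with any purifying register given to Alice. Both parties apply isometries, and Alice accepts according to a projector $\Pi$.

#### Step 1: General protocols

We use the Yao–Kremer decomposition, in its form with entanglement [Kre95, LS09]. Expand each transmitted qubit in the standard basis. The final state becomes
$$\sum_m(K_m(a)\otimes L_m(u))\Psi,$$
a sum of at most $2^\ell$ terms in which $K_m(a)$ and $L_m(u)$ are contractions. Hence
$$p(a,u)=\sum_{m,m'}\big\langle(K_m^*\Pi K_{m'}\otimes I)\Psi,\ (I\otimes L_{m'}^*L_m)\Psi\big\rangle=\langle f(a),g(u)\rangle$$
for vectors $f(a),g(u)$ of norm at most $2^\ell$. It follows that $F(\zeta)=\sum_S\zeta^{|S|}\langle\hat f(S),\hat g(S)\rangle$. By Cauchy–Schwarz and Parseval, $|F|\le4^\ell$ on the closed unit disc. Also $|F|\le1$ on $[-1,1]$.

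The function $\tanh$ maps the strip $|\mathrm{Im}\,v|\le\pi/4$ into the disc, and the real line into $[-1,1]$. Hadamard's three-lines theorem, applied to each half of the strip, gives
$$|F(\tanh v)|\le(4^\ell)^{4|\mathrm{Im}\,v|/\pi}.$$
For $|\zeta|\le1/2$ we have $|\mathrm{artanh}\,\zeta|\le\frac43|\zeta|$, so $|F(\zeta)|\le4^{2\ell|\zeta|}$. Cauchy's estimate on the circle $|\zeta|=1/(2h)$ yields $|F_j|\le4^{\ell/h}(2h)^j\le(8h)^j$.

#### Step 2: Classical protocols

By convexity we may fix all coins. The accepted inputs then form a union of at most $2^\ell$ disjoint rectangles $\mathcal A\times\mathcal B$. For real $\tau$ with $|\tau|\le1$, Hölder's inequality and (2) give
$$|F(i\tau)|\le\sum_{\mathcal A\times\mathcal B}|\langle\mathbf 1_{\mathcal A},N_{i\tau}\mathbf 1_{\mathcal B}\rangle|\le\sum_{\mathcal A\times\mathcal B}\Pr[\mathcal A\times\mathcal B]^{1/(1+\tau^2)}\le2^{\ell\tau^2/(1+\tau^2)}.\tag{8}$$
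The last inequality holds because the uniform measures of the rectangles sum to at most 1.

Now let $\zeta=s+it$ with $|\zeta|^2\le1/2$, and put $\tau=t/(1-|s|)$. Cauchy–Schwarz applied to $|t|=|s||t|+|t|(1-|s|)$ shows that $\tau^2/(1+\tau^2)\le|\zeta|^2$. In particular $|\tau|\le1$. For each coordinate $r$,
$$1+\zeta a_ru_r=|s|\,(1+\mathrm{sign}(s)a_ru_r)+(1-|s|)(1+i\tau a_ru_r).$$
Thus $F(\zeta)$ is an average of values $\tilde F(i\tau)$ for restricted protocols. In the restriction, each coordinate is independently fixed with probability $|s|$, to a uniform $a_r$ and $u_r=\mathrm{sign}(s)a_r$.

Applying (8) to these protocols gives $|F(\zeta)|\le2^{\ell|\zeta|^2}$. Cauchy's estimate on $|\zeta|^2=1/(2h)$ yields $|F_j|\le(4h)^{j/2}$.

#### Step 3: Non-interactive protocols

This step and the next use the following inequality, proved in Section 4.5.

**Lemma 6.** *For $v\in\{-1,1\}^d$, let $A(v)$ be Hermitian with operator norm at most 1. Let $\sigma(v)$ satisfy $\mathrm{tr}\,\sigma(v)\le1$ and $0\preceq\sigma(v)\preceq4^\ell\omega$ for a fixed density matrix $\omega$. Then, with $h=\lceil\ell/j\rceil$,*
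$$\Big|\sum_{|S|=j}\mathrm{tr}\big[\hat\sigma(S)\hat A(S)\big]\Big|\le(8\sqrt h)^j.$$

In a non-interactive protocol, $p(a,u)=\mathrm{tr}[\sigma(u)A(a)]$. Here $\sigma(u)$ is the joint state of Bob's message and Alice's share of $\Psi$, and $0\preceq A(a)\preceq I$ describes her test. The reduced state of her share does not depend on $u$, so (1) gives $\sigma(u)\preceq4^\ell\omega$ for a fixed $\omega$. The sum in Lemma 6 is exactly $F_j$.

#### Step 4: Private protocols

We show that privacy puts $p$ in the same form, with the roles of the two parties exchanged. The argument uses the matrix representation of quantum strategies [GW07], which we derive in the form needed.

Let $\mathsf E$ be Bob's share of $\Psi$, restricted to the support of its reduced state $\omega_{\mathsf E}$ and equipped with an eigenbasis of that state. Regard $\mathsf E$ as an initial message from Alice. Let $\mathsf C$ consist of her remaining messages, at most $\ell$ qubits, and let $\mathsf C'$ consist of Bob's messages.

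Expanding all messages in their bases writes the final state as $\sum_mf_m(a)\otimes g_m(u)$, where $m$ ranges over the basis of $\mathsf{ECC}'$. The vector $f_m$ depends only on Alice's strategy and $g_m$ only on Bob's. Therefore $p(a,u)=\mathrm{tr}[S(a)R(u)]$ for the positive semidefinite matrices
$$S(a)_{m,m'}=\langle f_{m'}(a),\Pi f_m(a)\rangle,\qquad R(u)_{m',m}=\langle g_{m'}(u),g_m(u)\rangle.$$
Call a party *passive* if it stores its initial share and everything it receives, and sends only halves of fresh maximally entangled states.

For a passive Alice, $f_m$ is a positive multiple of the basis vector $|m\rangle$. Her final state against the real Bob is then $\Gamma R(u)^\top\Gamma$ for a fixed invertible diagonal matrix $\Gamma$. Fix an input $u_0$ and let $R_0=R(u_0)$. Privacy implies
$$R(u)\preceq e^\epsilon R_0\quad\text{for all }u.\tag{9}$$

For a passive Bob, $g_m=|m\rangle/\sqrt{\dim\mathsf C'}$. His final state against the real Alice is $S_1(a)/\dim\mathsf C'$, where $S_1(a)$ is defined like $S(a)$ with $\Pi=I$. Its marginal on $\mathsf{EC}'$ is $\omega_{\mathsf E}\otimes I/\dim\mathsf C'$, because Alice never acts on his initial share or on the halves that he keeps. By (1),
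$$S(a)\preceq S_1(a)\preceq4^\ell S_0,\qquad S_0:=\omega_{\mathsf E}\otimes\frac{I_{\mathsf C}}{\dim\mathsf C}\otimes I_{\mathsf C'}.\tag{10}$$
The matrix $S_0$ represents a passive Alice who always accepts, so $\mathrm{tr}[S_0R_0]=1$.

Taking inverses on the support of $R_0$, define
$$\sigma(a)=R_0^{1/2}S(a)R_0^{1/2},\qquad\omega=R_0^{1/2}S_0R_0^{1/2},\qquad A(u)=e^{-\epsilon}R_0^{-1/2}R(u)R_0^{-1/2}.$$
By (9), $0\preceq A(u)\preceq I$ and $p(a,u)=e^\epsilon\,\mathrm{tr}[\sigma(a)A(u)]$. By (10), $\sigma(a)\preceq4^\ell\omega$. Finally, $\mathrm{tr}\,\omega=1$ and $\mathrm{tr}\,\sigma(a)=p(a,u_0)\le1$. Lemma 6 gives the third item. ∎

### 4.5 Proof of Lemma 6

Let $H=A^{=j}$, which is Hermitian at every point. The quantity to be bounded is $|\mathbb E_v\mathrm{tr}[\sigma(v)H(v)]|$. We first bound multiplication by $H$ on functions of low degree.

Let $f,g$ be vector valued functions of degree at most $hj$. Then
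$$\langle f,(N_\zeta A)g\rangle=\sum_{R,I,J}\zeta^{|I|+|J|}\big\langle\hat f(R\cup I),\ \hat A(I\cup J)\,\hat g(R\cup J)\big\rangle,$$
where $R,I,J$ range over pairwise disjoint subsets of $[d]$. For a uniformly random $U\subseteq[d]$, put
$$f_{R,U}=\sum_{I\subseteq U\setminus R}(2\bar\zeta)^{|I|}\hat f(R\cup I)\chi_I,\qquad g_{R,U}=\sum_{J\subseteq[d]\setminus(U\cup R)}(2\zeta)^{|J|}\hat g(R\cup J)\chi_J.$$
Disjoint sets $I,J$ satisfy $I\subseteq U$ and $J\cap U=\emptyset$ with probability $2^{-|I|-|J|}$. Hence
$$\langle f,(N_\zeta A)g\rangle=\mathbb E_U\sum_R\langle f_{R,U},A\,g_{R,U}\rangle.$$
By Parseval,
$$\mathbb E_U\sum_R\|f_{R,U}\|_2^2=\sum_S(1+2|\zeta|^2)^{|S|}\|\hat f(S)\|^2\le e^{2hj|\zeta|^2}\|f\|_2^2,$$
and likewise for $g$. Since $\|A(v)\|\le1$, Cauchy–Schwarz gives
$$|\langle f,(N_\zeta A)g\rangle|\le e^{2hj|\zeta|^2}\|f\|_2\|g\|_2.$$
Extracting the coefficient of $\zeta^j$ by Cauchy's estimate on $|\zeta|^2=1/(4h)$, we obtain
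$$|\langle f,Hg\rangle|\le\lambda\|f\|_2\|g\|_2,\qquad\lambda=(4eh)^{j/2}.$$

Taking $f=Hg$ shows that $\|Hg\|_2\le\lambda\|g\|_2$ whenever $g$ has degree at most $(h-1)j$. Apply this $h$ times, starting from a constant unit vector $\varphi$, to get $\mathbb E_v\|H(v)^h\varphi\|^2\le\lambda^{2h}$. Averaging over the spectral decomposition of $\omega$ gives $\mathbb E_v\mathrm{tr}[\omega H(v)^{2h}]\le\lambda^{2h}$.

Finally, the spectral measure of $H(v)$ with respect to $\sigma(v)$ has mass at most 1. By Hölder's inequality and $\sigma(v)\preceq4^\ell\omega$,
$$\big|\mathbb E\,\mathrm{tr}[\sigma H]\big|\le\big(\mathbb E\,\mathrm{tr}[\sigma H^{2h}]\big)^{1/(2h)}\le2^{\ell/h}\lambda\le(16eh)^{j/2}\le(8\sqrt h)^j.\qquad∎$$

## 5 Implications for Gap-Hamming and convex optimization

In the Gap-Hamming problem, Alice and Bob hold $a,u\in\{-1,1\}^d$ with $|\langle a,u\rangle|\ge\sqrt d$, and Alice must find the sign of $\langle a,u\rangle$.

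**Corollary 1.** *Gap-Hamming has a bounded-error, public-coin quantum protocol with two messages, $O(\sqrt d\log d)$ qubits and no prior entanglement.*

*Proof.* Apply Lemma 2 to $a/\sqrt d$ and $u/\sqrt d$ with $M=\lceil\sqrt d\rceil$. The mean of the vote has the correct sign and magnitude at least $\kappa$. Alice averages $O(\kappa^{-2})$ votes run in parallel. ∎

The lower bounds pass to convex linear models through the hinge-loss reduction used in [DF20].

**Corollary 2.** *Let $\alpha\le1/40$ and $\gamma=10\alpha$. The bounds of Theorem 2 hold for protocols that, given examples with unit-norm $x\in\mathbb R^{2d}$, minimize $\mathbb E\max(0,\gamma-y\langle w,x\rangle)$ over the unit ball with expected excess risk at most $\alpha$.*

*Proof.* On a distribution with margin $\gamma$ the minimum is 0, and each misclassified example has loss at least $\gamma$. The output therefore has expected classification error at most $\alpha/\gamma=1/10$. ∎
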